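\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{\bf Definition}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\mMTP}{\mathrm{mMTP}_2}
\newcommand{\cmMTP}{\mathrm{cmMTP}_2}

\begin{document}

\title{\bfseries A Dimension Barrier for Totally Positive Random Fields and Spatial Extremes}
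\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study random fields on a compact metric space whose finite subvectors are all conditionally totally positive of order two in the density-free sense ($\cmMTP$). Suppose that the field has continuous paths and nondegenerate margins, and that either its finite-dimensional laws are log-concave or small common shifts of all coordinates have integrable relative entropy. The second alternative holds whenever the field contains an independent normal intercept, however small its variance. We prove that, once comonotone sites are identified, the index set has topological dimension at most one. No stationarity, isotropy, Markov property or Gaussianity is assumed. For extremes, neither alternative is needed: if a $\cmMTP$ field with continuous margins is attracted to a max-stable field with continuous paths, then the limit factors through a space of dimension at most one. Stationary regular fields and stationary max-stable fields on $\R^m$ with these properties therefore vary along a single direction. The proof combines a lattice sorting inequality with an adaptive stochastic localization, in which a topological intersection theorem selects each observation site. An example shows that the regularity assumption in the first result cannot be omitted.
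\end{abstract}

\section{Introduction}
\label{sec:introduction}

Multivariate total positivity of order two ($\MTP$) is attractive as a modeling assumption because it survives marginalization, conditioning and monotone changes of scale, and because it yields correlation inequalities without a parametric form. These stability properties also make it meaningful for an infinite family of variables, where it is imposed on every finite subfamily. On the real line there are many such families, Brownian motion among them. Spatial data, however, are indexed by planar regions, surfaces and volumes. It is then natural to ask whether total positivity is available as a model for continuous spatial dependence at all.

The question requires a density-free formulation, since limits of totally positive laws may be singular. Such a formulation, together with a conditional version denoted $\cmMTP$, is studied by Pramanik \cite{Pramanik}. That paper shows that monotone functions of one common factor are $\cmMTP$ and that the property passes to weak limits. It characterizes the Gaussian and Archimedean cases, points to extreme-value copulas as a further direction, and asks what the conditional inequalities impose on other families beyond total positivity of the distribution function. We show that for random fields they impose a topological restriction: under mild regularity, only one-dimensional index sets are possible.

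The probabilistic theory of $\MTP$ is due to Karlin and Rinott \cite{KR80}; see \cite{MS,Fallat} for later developments. The measure-theoretic version and its weak closure are treated in \cite{CMS}, and conditional versions in \cite{FT,FW,Pramanik}. Log-concave $\MTP$ laws are studied in \cite{RSTU}, and total positivity of multivariate Pareto laws in \cite{REZ}. These works concern a fixed finite number of variables. A nonsingular Gaussian vector is $\MTP$ exactly when its precision matrix is an $M$-matrix \cite{KR83}, so Gaussian fields lead to resistance forms \cite{Kigami}. Hinz and Teplyaev \cite{HT} conjectured that spaces carrying regular resistance forms are topologically one-dimensional, and this is the closest precedent that we know. The Gaussian setting comes with a deterministic quadratic energy. Our concern is the non-Gaussian setting, where no such energy is available.

Our first contribution is the dimension bound, Theorem~\ref{thm:main}. Let $X$ be a $\cmMTP$ field on a compact metric space $T$, with continuous paths and nondegenerate margins. Assume that its finite-dimensional laws are log-concave, or that
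\begin{equation}
\int_{-c_0}^{c_0} D\bigl(\Law(X+c)\,\|\,\Law(X)\bigr)\,dc<\infty
\qquad\text{for some }c_0>0,
\label{eq:shift}
\end{equation}
where $D$ is relative entropy and the constant $c$ is added at every site. Then
\begin{equation}
X_t=\alpha_t+\beta_t\,\bar X_{\pi(t)},\qquad \pi:T\to S\ \text{continuous},\qquad \dim S\le 1,
\label{eq:factor}
\end{equation}
with deterministic $\alpha$ and $\beta>0$. Condition \eqref{eq:shift} concerns a single direction in path space and places no shape restriction on the increments. It holds for $X=W+Z$ when $W$ is an arbitrary continuous field and $Z$ is an independent normal variable.

Our second contribution concerns extremes. Theorem~\ref{thm:extremes} treats any $\cmMTP$ field with continuous margins that is attracted to a max-stable field with continuous paths. It shows that the limit factors through a space of dimension at most one, without log-concavity or \eqref{eq:shift}. In contrast, every max-stable field, on any index set, has $\MTP$ distribution functions.

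Our third contribution is the method. We observe the field through many weak signals and attach a submodular cost to each predictable guess of the observed values. Sorting translates of cheap guesses produces about $N^2$ nearly orthogonal oscillating guesses that are also cheap, provided the observation sites can be spread over a square in suitable coordinates. Those coordinates are random and change after each observation, but if $\dim T\ge2$ an intersection theorem always supplies a site with the required coordinates. A continuous field cannot make so many oscillations cheap. The observation scheme is the linear-tilt form \cite{CE} of Eldan's stochastic localization \cite{Eldan}, and the entropy bound for its drift is a discrete counterpart of F\"ollmer's formula, see \cite{Lehec}. The sorting inequality goes back to Lorentz \cite{Lorentz}. That submodularity and shift invariance produce convexity is familiar from discrete convex analysis \cite{Murota}.

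Section~\ref{sec:fields} introduces totally positive fields, states the main theorem and describes the support. Section~\ref{sec:dimension} proves the theorem. Section~\ref{sec:representations} treats extreme-value copulas, stationary fields and random surfaces. Section~\ref{sec:discussion} discusses consequences and open questions.

\section{Conditional total positivity for random fields}
\label{sec:fields}

This section collects the standard facts that we use, formulates the dimension bound, and shows that the support of a regular field is a convex lattice.

\subsection{Preliminaries and measure-theoretic formulation}

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A function $f\ge0$ is $\MTP$ if $f(x)f(y)\le f(x\wedge y)f(x\vee y)$. A probability measure $\mu$ on $\R^d$ is $\mMTP$ if
\begin{equation}
\mu(C)\mu(C')\le\mu(C\wedge C')\,\mu(C\vee C')
\label{eq:mmtp}
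\end{equation}
whenever the four sets are Borel, where $C\wedge C'=\{x\wedge y:x\in C,\ y\in C'\}$ and $C\vee C'$ is defined similarly. The property $\cmMTP$ of \cite{Pramanik} requires \eqref{eq:mmtp}, for each nontrivial partition $(A,B)$ of the coordinates, only for products of a Borel set in $\R^A$ with a lower orthant in $\R^B$. It follows from $\mMTP$. Letting the orthants increase to $\R^B$ shows that it implies $\mMTP$ for the $A$-marginal. Hence, on an infinite index set, the two properties coincide when they are imposed on all finite subvectors.

\begin{definition}
A random field $X=(X_t)_{t\in T}$ is \emph{totally positive} if every finite subvector is $\mMTP$. For infinite $T$ this means that every finite subvector is $\cmMTP$.
\end{definition}

We use the following known facts.
\begin{enumerate}
\item[(F1)] A finitely supported law is $\mMTP$ if and only if its mass function is $\MTP$. Products of $\MTP$ functions are $\MTP$, and so are their sums over some of the variables \cite{AD,KR80}.
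\item[(F2)] The property $\mMTP$ is preserved by marginalization, coordinatewise non-decreasing maps and weak limits \cite{MS,CMS}.
\item[(F3)] Log-concavity of a measure is preserved by log-concave reweighting, affine maps and weak limits. If $\mu$ and $F(x,b)$ are log-concave, then so is $b\mapsto\int F(x,b)\,\mu(dx)$ \cite{Prekopa}.
\end{enumerate}

\begin{lemma}[Reweighting]
\label{lem:reweight}
Let $Y$ be an $\mMTP$ random vector.
\begin{enumerate}
\item[(i)] If $F(y,b)$ is bounded, continuous and $\MTP$, with $b$ ranging over a box, then $b\mapsto\E F(Y,b)$ is $\MTP$.
\item[(ii)] If $f$ is bounded, continuous and $\MTP$, and $\E f(Y)>0$, then the law of $Y$ reweighted by $f$ is $\mMTP$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finitely supported $Y$ both assertions follow from (F1). In general, apply finite-valued non-decreasing maps converging to the identity to each coordinate, and pass to the limit using (F2).
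\end{proof}

From now on $T$ is a compact metric space and $\|\cdot\|$ is the supremum norm on $C(T)$. A totally positive field with continuous paths stays totally positive when it is conditioned on an event of positive probability of the form
\begin{equation}
\{\|X\|\le M\}\qquad\text{or}\qquad\{X_t\ge X_a/2\ \text{for all }t\in T_0\},
\label{eq:events}
\end{equation}
where $a\in T$ and $T_0\subseteq T$. Indeed, take a dense sequence $(t_i)$ in $T$ or in $T_0$. The indicators of these events are the pointwise limits of the $\MTP$ weights $\exp\{-l\sum_{i\le l}(|X_{t_i}|-M)_+\}$ and $\exp\{-l\sum_{i\le l}(X_a/2-X_{t_i})_+\}$ as $l\to\infty$. The weights are log-concave, so log-concavity of the finite-dimensional laws is retained as well.

We write $\dim$ for the covering dimension and use two results from \cite{Engelking}. A compact metric space covered by finitely many closed sets of dimension at most one has dimension at most one. The second result is a form of the Eilenberg--Otto theorem on partitions.
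\begin{enumerate}
\item[(F4)] If $\dim T\ge2$, there are two pairs $(A_1,B_1)$ and $(A_2,B_2)$ of disjoint non-empty closed sets with the following property. Any $f_1,f_2\in C(T)$ with $f_i<0$ on $A_i$ and $f_i>0$ on $B_i$ have a common zero.
\end{enumerate}

\subsection{Regular fields and the main theorem}

\begin{definition}
A field $X$ on $T$ with continuous paths is \emph{regular} if at least one of the following holds:
\begin{enumerate}
\item[(R1)] all its finite-dimensional laws are log-concave;
\item[(R2)] its law on $C(T)$ satisfies \eqref{eq:shift}.
\end{enumerate}
Two sites $s,t$ are \emph{comonotone} if the support of $(X_s,X_t)$ is totally ordered.
\end{definition}

Regularity passes to closed subsets of $T$. If $X=W+Z$, where $Z$ is a real random variable independent of the field $W$, the data-processing inequality bounds the integrand of \eqref{eq:shift} by $D(\Law(Z+c)\|\Law(Z))$. Thus (R2) holds for every continuous $W$ when $Z$ is normal, logistic, Laplace or Student. Models of the form $W+Z$ are the spatial factor copulas of \cite{KHG}.

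\begin{theorem}[Dimension bound]
\label{thm:main}
Let $X$ be a totally positive field on a compact metric space $T$, with continuous paths and with no $X_t$ almost surely constant. Suppose that $X$ is regular. Then there are
\begin{itemize}
\item a compact metric space $S$ with $\dim S\le1$ and a continuous surjection $\pi:T\to S$,
\item a totally positive field $\bar X$ on $S$ with continuous paths, and
\item functions $\alpha,\beta\in C(T)$ with $\beta>0$,
\end{itemize}
such that almost surely $X_t=\alpha_t+\beta_t\bar X_{\pi(t)}$ for all $t\in T$. Moreover, $\pi(s)=\pi(t)$ if and only if $s$ and $t$ are comonotone, and under \textup{(R2)} one can take $\beta\equiv1$. In particular, if no two distinct sites are comonotone, then $\dim T\le1$.
\end{theorem}

The last assertion depends only on the copulas. It therefore holds whenever some strictly increasing transformations of the margins turn $X$ into a regular field with continuous paths. The bound is attained by Brownian motion on $[1,2]$. The next example shows that regularity cannot be omitted.

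\begin{example}[Ordinal sum]
\label{ex:ordinal}
Let $B$ be a Brownian motion, $\Phi$ the standard normal distribution function, and $T=[1,2]^2$. According to an independent fair coin, put $X_t=\Phi(B_{t_1})$ for all $t$, or $X_t=1+\Phi(B_{t_2})$ for all $t$. Each of the two components is totally positive, and every path of the first lies below every path of the second. Rounding the coordinates compatibly with the threshold $1$ and using (F1) and (F2) shows that $X$ is totally positive. Its paths are continuous and no two distinct sites are comonotone, although $\dim T=2$.
\end{example}

\subsection{Basic properties of the support}

Let $X$ satisfy the assumptions of Theorem~\ref{thm:main}. Let $\mathcal L\subseteq C(T)$ be the support of its law and $\mathcal L_{st}\subseteq\R^2$ the support of $(X_s,X_t)$. Thus $\mathcal L_{st}$ is the closure of $\{(x_s,x_t):x\in\mathcal L\}$.

\begin{lemma}[Support]
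\label{lem:support}
\begin{enumerate}
\item[(i)] $\mathcal L$ is a closed convex sublattice of $C(T)$. Under \textup{(R2)} it is invariant under the addition of constants.
\item[(ii)] Sites $s,t$ are comonotone if and only if $\mathcal L_{st}$ lies in a line.
\item[(iii)] There are $x^0,x^+\in\mathcal L$ with $x^+>x^0$ everywhere. If no two distinct sites are comonotone, then $x^0$ can be chosen so that, for all disjoint non-empty closed $A,B\subseteq T$, some $x\in\mathcal L$ satisfies $x<x^0$ on $A$ and $x>x^0$ on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x,x'\in\mathcal L$ and $\delta>0$. Apply \eqref{eq:mmtp} to the closed cubes of radius $\delta$ around $x$ and $x'$ on finite sets of sites that increase to a dense set. In the limit, the closed balls of radius $\delta$ around $x\wedge x'$ and $x\vee x'$ have positive probability. Hence $\mathcal L$ is a sublattice.

By the lattice approximation theorem of Kakutani and Stone \cite{Stone}, $f\in C(T)$ belongs to $\mathcal L$ if and only if $(f_s,f_t)\in\mathcal L_{st}$ for all $s,t$. It therefore suffices to show that each $\mathcal L_{st}$ is convex. Under (R1) it is the support of a log-concave law, hence convex. Under (R2) we have $\Law(X+c)\ll\Law(X)$ for almost every $c\in[-c_0,c_0]$. Since $\mathcal L$ is closed, it is invariant under these shifts for all such $c$, and by iteration for all real $c$. If $(0,u),(0,u')\in\mathcal L_{st}$ and $0\le c\le u'-u$, then $(0,u')\wedge(c,c+u)=(0,c+u)\in\mathcal L_{st}$. Thus $\mathcal L_{st}$ is a strip parallel to the diagonal, and is convex.

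(ii) A totally ordered convex set has empty interior, so it lies in a line. Conversely, a sublattice contained in a line is totally ordered.

(iii) Let $(x^{(l)})$ be dense in $\mathcal L$. Choose $\lambda_l>0$ with $\sum_l\lambda_l=1$ and $\sum_l\lambda_l\|x^{(l)}\|<\infty$, and put $x^0=\sum_l\lambda_lx^{(l)}\in\mathcal L$. Since $X_t$ is not constant, some member of $\mathcal L$ exceeds $x^0$ near $t$. A finite maximum of such members gives $x^+$.

If $s,t$ are not comonotone, then $(x^0_s,x^0_t)$ is interior to $\mathcal L_{st}$. Otherwise a supporting line at that point would contain every $(x^{(l)}_s,x^{(l)}_t)$, contrary to (ii). So there is $x^{st}\in\mathcal L$ with $x^{st}_s<x^0_s$ and $x^{st}_t>x^0_t$. For fixed $s\in A$, the maximum of finitely many $x^{st}$, $t\in B$, exceeds $x^0$ on $B$ and lies below $x^0$ near $s$. The minimum of finitely many such maxima has the required property.
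\end{proof}

\section{The dimension bound}
\label{sec:dimension}

We first define a cost for adaptive observations and derive its sorting inequalities. We then show that a certain two-parameter family of guesses cannot have bounded cost. Finally, we construct such a family when $\dim T\ge2$.

\subsection{Adaptive observations and their cost}

In this subsection and the next, $\mu$ is the law of a totally positive field supported in $\mathbb B=\{x\in C(T):\|x\|\le M\}$. Fix $n\ge1$ and $0<\varepsilon\le1/(16M^2)$. Let $\xi=(\xi_1,\dots,\xi_n)$ be independent uniform signs, with law $\PP$ and expectation $\E$, and put $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$. A sequence is \emph{predictable} if its $j$th term is a function of $\xi_1,\dots,\xi_{j-1}$. The sample space is finite, so no question of measurable selection arises.

A \emph{design} is a predictable sequence of sites $t_1,\dots,t_n\in T$. A \emph{drift} is a predictable sequence $b=(b_j)$ with values in $[-M,M]$. Given a design, set
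\begin{equation}
L_b(x)=\prod_{j=1}^n\bigl(1+\sqrt\varepsilon\,\xi_j(x_{t_j}-b_j)\bigr),\qquad
R(b)=\int L_b\,d\mu,\qquad
U(b)=-\E\log R(b).
\label{eq:cost}
\end{equation}
Each factor lies in $[1/2,3/2]$, and $\E L_b(x)=1$ for every $x\in\mathbb B$. We call $U(b)$ the \emph{cost} of $b$.

For a probability measure $\nu$ on $\mathbb B$, put $\nu_0=\nu$ and define recursively
\begin{equation}
a^\nu_j=\int x_{t_j}\,\nu_{j-1}(dx),\qquad
\nu_j(dx)=\bigl(1+\sqrt\varepsilon\,\xi_j(x_{t_j}-a^\nu_j)\bigr)\,\nu_{j-1}(dx).
\label{eq:localization}
\end{equation}
Each $\nu_j$ is a probability measure equivalent to $\nu$, the sequence $a^\nu$ is a drift, and $\E\nu_n=\nu$. If the translate $\nu+c$ of $\nu$ by a constant is also supported in $\mathbb B$, then $a^{\nu+c}=a^\nu+c$.

\begin{lemma}[Properties of the cost]
\label{lem:cost}
For every design the following hold.
\begin{enumerate}
\item[(i)] $U$ is continuous and nonnegative, and $U(b\wedge b')+U(b\vee b')\le U(b)+U(b')$.
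\item[(ii)] If the finite-dimensional marginals of $\mu$ are log-concave, then $U$ is convex.
\item[(iii)] $U(a^\nu)\le D(\nu\|\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity is clear, and $U(b)\ge-\log\E R(b)=0$ by Jensen's inequality. For fixed $\xi$, each factor in \eqref{eq:cost} is a log-concave function of $x_{t_j}-b_j$. It is therefore both $\MTP$ and log-concave in $(x_{t_j},b_j)$. By Lemma~\ref{lem:reweight}(i), $R$ is $\MTP$ in $(b_1,\dots,b_n)$. Under the assumption in (ii) it is log-concave by (F3). Taking logarithms and expectations proves (i) and (ii).

For (iii), assume $D(\nu\|\mu)<\infty$ and let $f=d\nu/d\mu$. Then
\[
R(a^\nu)\ge\int L_{a^\nu}f^{-1}\,d\nu=\int f^{-1}\,d\nu_n .
\]
Hence $-\log R(a^\nu)\le\int\log f\,d\nu_n$, and the right-hand side has expectation $D(\nu\|\mu)$.
\end{proof}

Replacing two drifts by their minimum and maximum does not increase their total cost. By repeating this operation as in bubble sort, any finite list of drifts can be replaced by its pointwise order statistics without increasing the total cost. We apply this to translates.

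\begin{lemma}[Sorting translates]
\label{lem:sorting}
Fix a design and $\rho>0$, and assume that all sequences on the right-hand sides below are drifts.
\begin{enumerate}
\item[(i)] Let $b$ be a convex combination, with deterministic weights, of $b^1,\dots,b^q$, where $|b^i-b^{i'}|\le\rho$ for all $i,i'$. Then
\[
\int_{-\rho}^{\rho}U(b+c)\,dc\le\max_i\int_{-3\rho}^{3\rho}U(b^i+c)\,dc .
\]
\item[(ii)] Let $z,v,\varphi$ be predictable, with $v>0$ and $|\varphi|\le\rho$. Let $0<d\le\rho/4$ and $\psi=\dist(\varphi,d\Z)$. Then
\[
\int_{-\rho}^{\rho}U\bigl(z+v(c+\psi)\bigr)\,dc\le\sum_{\pm}\int_{-3\rho}^{3\rho}U\bigl(z+v(c\pm\varphi)\bigr)\,dc .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<d\le\rho/4$ put $I=\lceil\rho/d\rceil$ and $J=2I+1$. Then
\[
(I+1)d\le Jd-\rho,\qquad (I+\tfrac12)d\ge\rho,\qquad (J+\tfrac12)d\le3\rho .
\]

We first prove (ii). At each $j$ and $\xi$, the multisets $\{ld\pm\varphi:l\in\Z\}$ and $\{ld\pm\psi:l\in\Z\}$ coincide. The truncated multiset $\{ld\pm\varphi:|l|\le J\}$ is symmetric about zero, and it contains all members of the infinite one with absolute value at most $Jd-\rho$. Since $0\le\psi\le d/2$, its order statistic of rank $2J+2+2l$ is $ld+\psi$ whenever $|l|\le I$. We sort the corresponding drifts and discard the remaining costs, which are nonnegative. For $|c|\le d/2$ this gives
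\[
\sum_{|l|\le I}U\bigl(z+v(c+ld+\psi)\bigr)\le\sum_\pm\sum_{|l|\le J}U\bigl(z+v(c+ld\pm\varphi)\bigr).
\]
Integration over $c$ proves (ii).

We now prove (i). By continuity, and by allowing repetitions among the $b^i$, we may assume that $b=q^{-1}\sum_ib^i$. For $|u|\le Jd-\rho$, the number of pairs $(i,l)$ with $|l|\le J$ and $b^i-b+ld\le u$ is
\[
\sum_{i=1}^q\Bigl(\Bigl\lfloor\frac{u-(b^i-b)}{d}\Bigr\rfloor+J+1\Bigr)\in\bigl(q(u/d+J),\,q(u/d+J+1)\bigr].
\]
Sort the drifts $b^i+c+ld$, where $i\le q$, $|l|\le J$ and $|c|\le d/2$. For $|l|\le I$, the $q$ order statistics with ranks in $(q(l+J),q(l+J+1)]$ lie within $d$ of $b+c+ld$. If $\omega$ is a modulus of continuity of $U$ in the supremum norm, it follows that
\[
q\sum_{|l|\le I}\bigl(U(b+c+ld)-\omega(d)\bigr)\le\sum_{i=1}^q\sum_{|l|\le J}U(b^i+c+ld).
\]
Integrate over $c$ and let $d\to0$.
\end{proof}

\subsection{Oscillating drifts are expensive}

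For a drift $z$, let $Q_z$ be the probability measure on $\mathbb B\times\{-1,1\}^n$ with density $L_z(x)$ with respect to $\mu\otimes\PP$. Under $Q_z$, the path $x$ has law $\mu$. Given $x$ and $\mathcal F_{j-1}$, the sign $\xi_j$ has mean $\sqrt\varepsilon\,(x_{t_j}-z_j)$. Thus $\xi_j$ is a weak observation of $x_{t_j}$. The next lemma says that the observed values are eventually learned, whatever the design.

\begin{lemma}[Uniform learning]
\label{lem:learning}
There is a function $\gamma$, depending only on $\mu$ and $M$, with $\gamma(u)\to0$ as $u\to\infty$, such that for every design and every drift $z$,
\[
\frac1n\sum_{j=1}^n\E_{Q_z}\Var_{Q_z}(x_{t_j}\mid\xi)\le\gamma(n\varepsilon).
\]
\end{lemma}

\begin{proof}
All moments are taken under $Q_z$, and a subscript $j-1$ denotes conditioning on $\mathcal F_{j-1}$. For a Borel set $B\subseteq\mathbb B$, consider the martingale $\pi_j=Q_z(x\in B\mid\mathcal F_j)$. We have
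\[
\sqrt\varepsilon\,\Cov_{j-1}(\mathbf 1_B,x_{t_j})=\Cov_{j-1}(\mathbf 1_B,\xi_j)=\Cov_{j-1}(\pi_j,\xi_j).
\]
The square of the last term is at most $\Var_{j-1}(\pi_j)$. Hence
\begin{equation}
\varepsilon\sum_{j=1}^n\E_{Q_z}\Cov_{j-1}(\mathbf 1_B,x_{t_j})^2\le1 .
\label{eq:bessel}
\end{equation}
Let $\eta>0$. Since $C(T)$ is separable, there is a simple map $\hat x=\sum_{l\le k}y^l\mathbf 1_{B_l}(x)$, with $y^l\in\mathbb B$, such that $\int\|x-\hat x\|\,d\mu\le\eta$. Then
\[
\Var_{j-1}(x_{t_j})\le M\sum_{l\le k}\bigl|\Cov_{j-1}(\mathbf 1_{B_l},x_{t_j})\bigr|+2M\,\E_{Q_z}\bigl(\|x-\hat x\|\bigm|\mathcal F_{j-1}\bigr).
\]
By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, the average over $j$ of the expected left-hand side is at most $Mk/\sqrt{n\varepsilon}+2M\eta$. Conditioning on all of $\xi$ only decreases the expected variance. Define $\gamma(u)$ as the infimum over $\eta$ of $Mk/\sqrt u+2M\eta$, where $k=k(\eta)$.
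\end{proof}

Under $Q_z$, let $x'$ be a second path such that $x$ and $x'$ are independent and identically distributed given $\xi$.

\begin{lemma}[Two-point bound]
\label{lem:affinity}
Let $z$ and $z+p$ be drifts. Suppose that $\sigma_j\le|p_j|\le\bar\sigma_j$ for deterministic $\sigma_j,\bar\sigma_j\ge0$. Put
\[
s^2=\varepsilon\sum_j\sigma_j^2,\qquad \bar s^2=\varepsilon\sum_j\bar\sigma_j^2,\qquad
\Delta=\varepsilon\sum_jp_j\,(x_{t_j}-x'_{t_j}).
\]
Then
\[
\exp\Bigl\{-\frac{U(z)+U(z+p)}2\Bigr\}\le e^{-s^2/12}+e^{\bar s^2/2}\Bigl(\|\Delta\|_{L^2(Q_z)}+32M^3n\varepsilon^{3/2}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $Q=Q_z$ and $\Lambda=L_{z+p}(x)/L_z(x)$, and define $\Lambda'$ in the same way from $x'$. Then $\E_Q(\Lambda\mid\xi)=R(z+p)/R(z)$, and $\xi$ has law $R(z)\PP$ under $Q$. By Jensen's inequality, the left-hand side is at most
\begin{equation}
\E\sqrt{R(z)R(z+p)}=\E_Q\sqrt{\E_Q(\Lambda\mid\xi)}
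\le\E_Q\sqrt\Lambda+\Bigl(\tfrac12\E_Q\bigl(\sqrt\Lambda-\sqrt{\Lambda'}\bigr)^2\Bigr)^{1/2}.
\label{eq:split}
\end{equation}
The last step uses $\E_Q(\Lambda\mid\xi)=\E_Q(\sqrt\Lambda\mid\xi)^2+\Var_Q(\sqrt\Lambda\mid\xi)$.

Put $u_j=x_{t_j}-z_j$ and $k_\pm(u)=1\pm\sqrt\varepsilon\,u$. Given $x$ and $\mathcal F_{j-1}$, the square root of the $j$th factor of $\Lambda$ has mean
\[
1-\frac14\sum_\pm\Bigl(\sqrt{k_\pm(u_j)}-\sqrt{k_\pm(u_j-p_j)}\Bigr)^2\le1-\frac{\varepsilon p_j^2}{12},
\]
because the values of $k_\pm$ involved are at most $3/2$. The square of that factor has conditional mean $1+\varepsilon p_j^2/(1-\varepsilon u_j^2)\le1+2\varepsilon p_j^2$. Consequently,
\[
\E_Q\sqrt\Lambda\le e^{-s^2/12},\qquad \|\Lambda\|_{L^2(Q)}\le e^{\bar s^2}.
\]

Next, $|\log(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$. Therefore the logarithm of the $j$th factor differs from $-\sqrt\varepsilon\,\xi_jp_j+\varepsilon p_ju_j-\varepsilon p_j^2/2$ by at most $16M^3\varepsilon^{3/2}$. Hence
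\[
|\log\Lambda-\log\Lambda'-\Delta|\le32M^3n\varepsilon^{3/2}.
\]
Finally, $(\sqrt\Lambda-\sqrt{\Lambda'})^2\le\frac12(\Lambda+\Lambda')\,|\log\Lambda-\log\Lambda'|$. Insert this in \eqref{eq:split} and apply the Cauchy--Schwarz inequality.
\end{proof}

We now combine the sorting inequality with these two lemmas.

\begin{proposition}[No cheap planar family]
\label{prop:key}
Let $0<r\le1/2$ and $K<\infty$. There are $n$, $\varepsilon$ and deterministic points $w_1,\dots,w_n\in[0,r]^2$ such that no design and no predictable $z,v$ with $r\le v\le2M$ have the following property. For every $k\in[-r,r]^2$, the sequences
\[
z+v(c+\langle k,w\rangle)=\bigl(z_j+v_j(c+\langle k,w_j\rangle)\bigr)_{j\le n},\qquad |c|\le3r,
\]
are drifts, and
\begin{equation}
\int_{-3r}^{3r}U\bigl(z+v(c+\langle k,w\rangle)\bigr)\,dc\le K .
\label{eq:cheap}
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau>0$ and let $N\ge2$ and $q$ be integers, all to be chosen at the end. Put $n=N^2q$, $\varepsilon=\tau/q$ and $d=r^2/N$. Let $m_1,\dots,m_n$ list each point of $\{1,\dots,N\}^2$ exactly $q$ times, and set $w_j=(r/N)m_j$. Suppose that a design and $z,v$ as in the statement exist.

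\emph{Step 1: cheap oscillations.} Let $\zeta(u)=\dist(u,\Z)-1/4$. For $\theta\in[0,1]^2$ and $|c|\le r/2$ put
\[
z^c=z+cv,\qquad p^\theta_j=d\,v_j\,\zeta(\langle\theta,m_j\rangle).
\]
Apply Lemma~\ref{lem:sorting}(ii) with $\rho=r$ and $\varphi_j=\langle r\theta,w_j\rangle=d\langle\theta,m_j\rangle$. Here $|\varphi|\le2r^2\le r$ and $d\le r/4$, and $z^c+p^\theta=z+v(c-d/4+\psi)$. Using \eqref{eq:cheap} with $k=\pm r\theta$ and with $k=0$, we obtain
\begin{equation}
\frac1r\int_{-r/2}^{r/2}\bigl(U(z^c)+U(z^c+p^\theta)\bigr)\,dc\le\frac{3K}r
\qquad\text{for every }\theta .
\label{eq:cheap-osc}
\end{equation}

\emph{Step 2: size of the oscillations.} The function $A(\theta)=N^{-2}\sum_m\zeta(\langle\theta,m\rangle)^2$, where $m$ ranges over $\{1,\dots,N\}^2$, takes values in $[0,1/16]$ and has integral $1/48$. Hence $\Gamma=\{\theta:A(\theta)\ge1/96\}$ has measure at least $1/6$. For $\theta\in\Gamma$, Lemma~\ref{lem:affinity} applies to $z^c$ and $p^\theta$ with $\sigma_j=dr\,|\zeta(\langle\theta,m_j\rangle)|$ and $\bar\sigma_j=dM/2$. These give
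\begin{equation}
s^2\ge\tau r^6/96,\qquad \bar s^2\le\tau M^2 .
\label{eq:sizes}
\end{equation}

\emph{Step 3: orthogonality.} We have $\zeta(u)=-2\pi^{-2}\sum_{l\ge1\text{ odd}}l^{-2}\cos(2\pi lu)$, and the absolute values of the coefficients sum to $1/4$. For each $l$, the functions $\theta\mapsto e^{2\pi il\langle\theta,m\rangle}$ are orthonormal on $[0,1]^2$. By Minkowski's inequality, for real numbers $y_m$,
\[
\int_{[0,1]^2}\Bigl(\sum_my_m\zeta(\langle\theta,m\rangle)\Bigr)^2d\theta\le\frac1{16}\sum_my_m^2 .
\]
The variable $\Delta$ of Lemma~\ref{lem:affinity} is $\Delta^\theta=d\sum_my_m\zeta(\langle\theta,m\rangle)$, where
\[
y_m=\varepsilon\sum_{j:m_j=m}v_j(x_{t_j}-x'_{t_j}),\qquad
y_m^2\le4M^2\tau\,\varepsilon\sum_{j:m_j=m}(x_{t_j}-x'_{t_j})^2 .
\]
The measure $Q_{z^c}$ does not depend on $\theta$, and $n\varepsilon=N^2\tau$. Lemma~\ref{lem:learning} therefore gives, for every $c$,
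\[
\int_{[0,1]^2}\|\Delta^\theta\|^2_{L^2(Q_{z^c})}\,d\theta
\le\frac{d^2}{16}\cdot4M^2\tau\cdot2N^2\tau\,\gamma(N^2\tau)\le\frac12M^2\tau^2\gamma(N^2\tau).
\]
So there is $\theta\in\Gamma$ for which the average of $\|\Delta^\theta\|^2_{L^2(Q_{z^c})}$ over $|c|\le r/2$ is at most $3M^2\tau^2\gamma(N^2\tau)$.

\emph{Step 4: choice of the parameters.} For this $\theta$, average the bound of Lemma~\ref{lem:affinity} over $|c|\le r/2$. By \eqref{eq:cheap-osc}, \eqref{eq:sizes} and Jensen's inequality,
\[
e^{-3K/(2r)}\le e^{-\tau r^6/1152}+e^{\tau M^2/2}\Bigl(M\tau\sqrt{3\gamma(N^2\tau)}+32M^3N^2\tau\sqrt{\tau/q}\Bigr)^{1/2}.
\]
Choose $\tau$ so that the first term on the right is less than half of the left-hand side. Then choose $N$, and finally $q$, so that the second term is also less than half of it and $\varepsilon\le1/(16M^2)$. These choices depend only on $\mu$, $M$, $r$ and $K$, and they give a contradiction.
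\end{proof}

\subsection{Selection of the sites}

It remains to show that an index set of dimension at least two supplies the family excluded by Proposition~\ref{prop:key}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: identification of comonotone sites.} Take $\alpha=x^0$ and $\beta=x^+-x^0$ from Lemma~\ref{lem:support}, with $x^+=x^0+1$ under (R2). The support $\tilde{\mathcal L}$ of $(X-\alpha)/\beta$ contains the constants $0$ and $1$. By Lemma~\ref{lem:support}(ii), sites $s,t$ are comonotone if and only if $x_s=x_t$ for all $x\in\tilde{\mathcal L}$.

Let $(x^{(l)})$ be dense in $\tilde{\mathcal L}$, and put $\pi(t)=(x^{(l)}_t)_{l\ge1}\in\R^{\mathbb N}$ and $S=\pi(T)$. Then $S$ is compact and metrizable, $\pi$ is a quotient map, and every $x\in\tilde{\mathcal L}$ factors continuously through $\pi$. This defines a field $\bar X$ on $S$ that satisfies the assumptions of the theorem and has no distinct comonotone sites. It therefore suffices to assume that $X$ itself has no distinct comonotone sites, and to derive a contradiction from $\dim T\ge2$.

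\emph{Step 2: four reference laws.} Take $(A_i,B_i)$ from (F4). By Lemma~\ref{lem:support}, there are $x^0,x^1,x^2,x^3\in\mathcal L$ and $\delta>0$ such that, for $i=1,2$,
\begin{equation}
x^i-x^0\le-4\delta\ \text{on }A_i,\qquad x^i-x^0\ge4\delta\ \text{on }B_i,\qquad x^3-x^0\ge4\delta\ \text{on }T .
\label{eq:margins}
\end{equation}
Under (R2), put $\kappa=c_0/20$. By convexity and shift invariance of $\mathcal L$, we may then assume that $\|x^i-x^0\|\le\kappa$ for $i=1,2$ and that $x^3=x^0+\kappa$. If (R2) fails, put $c_0=0$.

Let $\nu^i$ be the law of $X$ conditioned on $\|X-x^i\|\le\delta$. Under (R2), replace $\nu^3$ by $\nu^0+\kappa$, which is also supported in the ball of radius $\delta$ around $x^3$. Put
\[
M=\max_i\|x^i\|+\delta+c_0,\qquad \mu=\Law\bigl(X\bigm|\|X\|\le M\bigr),\qquad r=\min\{1/20,\ \delta,\ \delta/(2M)\}.
\]
As noted after \eqref{eq:events}, $\mu$ is totally positive, and it has log-concave marginals under (R1).

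\emph{Step 3: the design.} Let $n$, $\varepsilon$ and $w_j=(w_{j1},w_{j2})\in[0,r]^2$ be arbitrary. We run the four localizations \eqref{eq:localization}, started from $\nu^0,\dots,\nu^3$, with the same signs and the same design. Suppose that $t_1,\dots,t_{j-1}$ have been defined, and put $g^i(t)=\int x_t\,\nu^i_{j-1}(dx)$. Then $g^i\in C(T)$ and $\|g^i-x^i\|\le\delta$. In particular, $2\delta\le g^3-g^0\le2M$. By \eqref{eq:margins} and $2Mr\le\delta$, the functions
\[
f_i=g^i-g^0-w_{ji}\,(g^3-g^0),\qquad i=1,2,
\]
are negative on $A_i$ and positive on $B_i$. By (F4) they have a common zero, which we take as $t_j$. This choice depends only on $\xi_1,\dots,\xi_{j-1}$.

Write $a^i=a^{\nu^i}$, $v=a^3-a^0$ and $z=(a^0+a^1+a^2+a^3)/4$. Then $r\le v\le2M$, and $a^i_j-a^0_j=w_{ji}v_j$ for $i=1,2$. Hence
\begin{equation}
z+v(c+\langle k,w\rangle)=z+c(a^3-a^0)+k_1(a^1-a^0)+k_2(a^2-a^0).
\label{eq:combination}
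\end{equation}
For $|c|\le3r$ and $k\in[-r,r]^2$, this is a convex combination of $a^0,\dots,a^3$, because $5r\le1/4$. In particular, it is a drift.

\emph{Step 4: bounded cost.} Under (R1), Lemma~\ref{lem:cost} bounds the cost of \eqref{eq:combination} by $\max_iD(\nu^i\|\mu)$. This is finite if each $\nu^i$ is a conditioned law of $X$, so \eqref{eq:cheap} holds when (R2) fails.

Suppose now that (R2) holds. Let $P=\Law(X)$ and $P_c=\Law(X+c)$. For $i\le2$ let $\beta_i=P(\|x-x^i\|\le\delta)>0$. The measure $\nu^i+c$ is $P_c$ conditioned on a set of probability $\beta_i$, and it is supported in $\mathbb B$ when $|c|\le c_0$. Since $u\log u\ge-1/e$,
\[
D(\nu^i+c\,\|\,\mu)\le D(\nu^i+c\,\|\,P)\le\log\frac1{\beta_i}+\frac{D(P_c\|P)+1}{\beta_i}.
\]
By \eqref{eq:shift}, and because $\nu^3=\nu^0+\kappa$,
\[
K_0:=\max_{0\le i\le3}\int_{-3c_0/4}^{3c_0/4}D(\nu^i+c\,\|\,\mu)\,dc<\infty .
\]
We have $U(a^i+c)\le D(\nu^i+c\,\|\,\mu)$ by Lemma~\ref{lem:cost}(iii). Also $|a^i-a^{i'}|\le2\kappa+2\delta\le c_0/4$, since $4\delta\le\kappa$. Apply Lemma~\ref{lem:sorting}(i), with $\rho=c_0/4$, to the convex combination $b=z+v\langle k,w\rangle$. As $v\equiv\kappa$, we get
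\[
\int_{-3r}^{3r}U(b+cv)\,dc\le\frac1\kappa\int_{-c_0/4}^{c_0/4}U(b+c)\,dc\le\frac{K_0}\kappa .
\]

In both cases \eqref{eq:cheap} holds with a constant $K$ that does not depend on $n$, $\varepsilon$ or the points $w_j$. This contradicts Proposition~\ref{prop:key}.
\end{proof}

\section{Structural representations of totally positive fields}
\label{sec:representations}

We first apply Theorem~\ref{thm:main} to extremes, where regularity arises automatically in the limit. We then consider stationary fields and random surfaces.

\subsection{Extreme-value copulas}

Let $V$ be a nonnegative field on $T$ with continuous paths and $\E V_t=1$ for all $t$. Let $X$ be a field with continuous marginal distribution functions $F_t$, and put $Y_t=1/(1-F_t(X_t))$. We say that $X$ \emph{has tail} $V$ if, for every finite $F\subseteq T$ and all $y_t>0$,
\begin{equation}
\lim_{u\to\infty}u\,\PP\bigl(Y_t>uy_t\ \text{for some }t\in F\bigr)=\E\max_{t\in F}V_t/y_t .
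\label{eq:tail}
\end{equation}
This says that the finite-dimensional copulas of $X$ are attracted to those of the max-stable field $Z$ with
\begin{equation}
-\log\PP(Z_t\le y_t,\ t\in F)=\E\max_{t\in F}V_t/y_t .
\label{eq:maxstable}
\end{equation}
Every max-stable field with unit Fr\'echet margins and continuous paths has this form \cite[Chapter 9]{dHF}, and it has tail $V$ itself. Moreover, $Z_s=Z_t$ almost surely if and only if $V_s=V_t$ almost surely.

For $a\in T$, let $\Theta^a$ have the law of $V/V_a$ under the probability measure $V_a\,\PP$. Let $\Pi$ be an independent variable with $\PP(\Pi>u)=1/u$ for $u\ge1$. We call $V$ \emph{extremally totally positive} if the field $\Pi\Theta^a$ is totally positive for every $a$. This is the density-free form of the property $\mathrm{EMTP}_2$ of R\"ottger, Engelke and Zwiernik \cite{REZ}, imposed on all finite sets of sites.

\begin{theorem}[Spatial extremes]
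\label{thm:extremes}
Let $T$ be a compact metric space, and let $V$ be a nonnegative field on $T$ with continuous paths and unit means.
\begin{enumerate}
\item[(i)] If some totally positive field with continuous margins has tail $V$, then $V$ is extremally totally positive.
\item[(ii)] If $V$ is extremally totally positive, then $V_t=\bar V_{\pi(t)}$, where $\pi$ is a continuous map of $T$ onto a compact metric space $S$ with $\dim S\le1$ and $\bar V$ has continuous paths.
\end{enumerate}
In particular, if $\dim T\ge2$, every totally positive max-stable field on $T$ with unit Fr\'echet margins and continuous paths has two distinct sites at which it is almost surely equal.
\end{theorem}

\begin{proof}
(i) Let $F$ be a finite set containing $a$. By \eqref{eq:tail}, the measures $u\PP(Y_F/u\in\cdot)$ converge vaguely on $[0,\infty]^F\setminus\{0\}$ to $\int_0^\infty\PP(\varrho V_F\in\cdot)\,\varrho^{-2}d\varrho$; see \cite[Chapter 5]{Resnick}. Substituting $\varrho V_a$ for $\varrho$ shows that the restriction of this limit to the continuity set $\{y_a\ge1\}$ is the law of $\Pi\Theta^a_F$. Thus $\Law(Y_F/u\mid Y_a\ge u)$ converges weakly to $\Law(\Pi\Theta^a_F)$. These conditional laws are $\mMTP$ by (F2) and Lemma~\ref{lem:reweight}(ii), approximating the indicator of $\{Y_a\ge u\}$ by continuous functions of $Y_a$. Hence the limit is $\mMTP$.

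(ii) As in Step 1 of the proof of Theorem~\ref{thm:main}, we identify sites at which all members of the support of $V$ agree. We may therefore assume that $\PP(V_s\ne V_t)>0$ for $s\ne t$, and we must show that $\dim T\le1$.

\emph{A normal intercept.} For $l\ge1$, the field $\Pi\Theta^a/l$ is totally positive. Its value at $a$ is $\Pi/l$, whose logarithm has density proportional to $e^{-g}$ on $g>-\log l$. Reweight its law by $\exp\{-(\log y_a)^2/2\}$ and let $l\to\infty$. By Lemma~\ref{lem:reweight}(ii) and (F2), the field $e^G\Theta^a$ is totally positive, where $G\sim N(-1,1)$ is independent of $\Theta^a$.

\emph{Ratios have no atoms.} We claim that, for $s\ne t$ and $\lambda\in(0,\infty)$,
\begin{equation}
\PP(V_t=\lambda V_s>0)=0 .
\label{eq:noatom}
\end{equation}
Suppose not, and put $W=\log(\Theta^s_t/\lambda)\in[-\infty,\infty)$, so that $\PP(W=0)>0$. The pair $(G,G+W)$ satisfies \eqref{eq:mmtp}, being a monotone image of $(e^G,e^G\Theta^s_t)$. For small $h>0$, the square $C=[0,h]^2$ has probability at least a positive constant times $h$. If $\PP(W\ne0)>0$, then for some $\eta>0$ one of the boxes
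\[
C'=[\eta,2\eta]\times[-\infty,-\eta],\qquad C'=[-2\eta,-\eta]\times[\eta,\infty)
\]
has positive probability. For $h<\eta$, each of $C\wedge C'$ and $C\vee C'$ confines one coordinate to $[0,h]$. Since $G$ is independent of $W$ and has density at most one, each of these sets has probability at most $h$. This contradicts \eqref{eq:mmtp} as $h\to0$.

Hence $V_t=\lambda V_s$ almost surely on $\{V_s>0\}$, and by symmetry also on $\{V_t>0\}$. Taking expectations gives $\lambda=1$, so $V_s=V_t$ almost surely. This is excluded, and \eqref{eq:noatom} follows.

\emph{Local conclusion.} Since $\Theta^a$ is continuous and $\Theta^a_a=1$, there is a closed neighborhood $T_0$ of $a$ for which the event $\{\min_{T_0}\Theta^a\ge1/2\}$ has positive probability. For the field $e^G\Theta^a$, this event is of the form \eqref{eq:events}, and it is independent of $G$. Conditionally on it, the field $G+\log\Theta^a$ on $T_0$ is totally positive, has continuous paths and satisfies (R2). By \eqref{eq:noatom}, none of its increments between distinct sites is constant. Theorem~\ref{thm:main}, with $\beta\equiv1$, gives $\dim T_0\le1$. Finitely many such neighborhoods cover $T$, so $\dim T\le1$.
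\end{proof}

\begin{remark}
\label{rem:df}
The right-hand side of \eqref{eq:maxstable} is submodular in $y$. Indeed, the maximum at $y\wedge y'$ is the larger of the maxima at $y$ and $y'$, while the maximum at $y\vee y'$ is at most the smaller. Thus every max-stable field has $\MTP$ distribution functions, whatever the dimension of $T$. The obstruction in Theorem~\ref{thm:extremes} comes from the conditional inequalities.
\end{remark}

\begin{example}[Brown--Resnick fields]
Let $V_t=\exp\{W_t-\Var(W_t)/2\}$, where $W$ is a centered Gaussian field with continuous paths on a closed planar disc and $\Var(W_s-W_t)>0$ for $s\ne t$. By Theorem~\ref{thm:extremes}, $V$ is not extremally totally positive, and it is not the tail of any totally positive field with continuous margins. This holds for every such variogram, stationary or not.
\end{example}

\subsection{Stationary fields and random surfaces}

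Under stationarity, the one-dimensional factor is a linear projection.

\begin{corollary}[Ridge representation]
\label{cor:ridge}
Let $X$ be a stationary totally positive field on $\R^m$ with continuous paths and nondegenerate margins. Suppose that $X$ is regular on some closed ball, or that it is max-stable with unit Fr\'echet margins. Then there is a unit vector $e$ such that almost surely
\[
X_t=X_{\langle e,t\rangle e}\qquad\text{for all }t\in\R^m .
\]
\end{corollary}

\begin{proof}
The set $H=\{h:X_h=X_0\text{ almost surely}\}$ is a closed subgroup of $\R^m$. Since all margins agree, $s$ and $t$ are comonotone exactly when $s-t\in H$. Let $H_0$ be the largest linear subspace contained in $H$, so that $H\cap H_0^\perp$ is discrete. If $\dim H_0^\perp\ge2$, a sufficiently small two-dimensional disc parallel to $H_0^\perp$, placed inside the given ball in the regular case, contains no distinct comonotone sites. This contradicts Theorem~\ref{thm:main} or Theorem~\ref{thm:extremes}. Hence $H$ contains a hyperplane $e^\perp$, and continuity of the paths gives the assertion.
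\end{proof}

Weak closure turns the dimension bound into a statement about scaling limits.

\begin{example}[Random surfaces]
Let $H^{(n)}$ be a random function on the vertices of a finite graph, with density proportional to
\[
\exp\Bigl\{-\sum_{uv}\phi_{uv}(h_u-h_v)-\sum_u\phi_u(h_u)\Bigr\},
\]
where all potentials are convex with values in $(-\infty,\infty]$. The graph and the potentials may vary arbitrarily with $n$, and hard constraints are allowed. These laws are log-concave and $\mMTP$. Assign a vertex to each $t\in T$, and center and positively rescale the corresponding heights in any deterministic way. By (F2) and (F3), every finite-dimensional limit is log-concave and totally positive. If the limit has continuous paths and nondegenerate margins, it has the form \eqref{eq:factor}. In particular, on a planar disc no such limit has nonsingular covariance matrices at all pairs of distinct sites.
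\end{example}

\section{Discussion}
\label{sec:discussion}

\noindent\textit{Main findings and implications.}
The common-factor criterion of \cite{Pramanik} describes fields whose sites all collapse to a single point. Theorem~\ref{thm:main} shows that a continuous totally positive field can go only one dimension further, provided it is log-concave or satisfies \eqref{eq:shift}. Theorem~\ref{thm:extremes} gives the same conclusion for continuous max-stable limits without either proviso. The results apply equally to planar regions, spheres and higher-dimensional domains, since only the covering dimension enters.

For model building, a total positivity constraint can be imposed at any fixed finite set of stations. However, it cannot hold at all finite sets for a continuous regular model on a planar region, unless some distinct sites are comonotone. Every such model without comonotone sites has a strictly negative lattice contrast, in the sense of \cite{Pramanik}, at some finite set of sites.

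\medskip
\noindent\textit{Further directions.}
Example~\ref{ex:ordinal} shows that some hypothesis is needed in Theorem~\ref{thm:main}, but its bivariate laws have singular components. We do not know whether regularity can be replaced by the assumption that all bivariate laws at distinct sites have densities. The proof also gives no explicit bound on the number of sites needed to exhibit a violated inequality, and such a bound would guide the choice of contrasts in a specification test. Finally, Remark~\ref{rem:df} leaves open what happens between the two ends of the conditional hierarchy, when the number of conditioning variables is bounded.

\subsection*{Competing interests.}
None are declared.

\subsection*{Data availability.}
This work is theoretical and uses no data.

\end{document}
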